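# Bayesian Persuasion on Trees of Mediators

Claude

*Autonomous unpublished manuscript*

**Abstract.** An informed sender reaches several receivers through a tree of mediators. Each mediator commits to a garbling of what she hears and broadcasts it to her children, who share a source of randomness. Her utility depends on the state and on the actions taken below her. For finitely many states, compact action sets and continuous utilities, we show that a sender-optimal subgame perfect equilibrium exists, and we characterize its value. This extends a theorem of Arieli, Babichenko and Sandomirskiy from lines to trees. It also removes their tie-breaking refinement, under which, as we show, equilibria can fail to exist. For two states, finite action sets, additive utilities and a fixed number of receivers, the path of an $\varepsilon$-equilibrium that gives the sender at least her value minus $\varepsilon$ can be computed in time $\mathrm{poly}(\text{input})\cdot\exp(O(\varepsilon^{-1/2}\log(1/\varepsilon)))$. Under the Exponential Time Hypothesis, the exponent $1/2$ is optimal even on a line.

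## 1 Introduction

The theory of Bayesian persuasion (Aumann and Maschler [3]; Kamenica and Gentzkow [15]) describes what a sender with commitment power gains from controlling a receiver's information. When the two communicate directly, the sender's value is the concavification of her indirect utility. Arieli, Babichenko and Sandomirskiy [2], henceforth ABS, place a sequence of strategic mediators between them:
$$S\to M_1\to\dots\to M_n\to R.$$
Their main theorem expresses the value as a concavification over the belief distributions that every mediator is willing to pass on untouched.

Real channels of communication usually branch. A central bank briefs several newspapers, and each edits the briefing for its own readers. A head office circulates one report among division managers, and each decides what her teams should hear. ABS leave such networks as an open problem and identify the obstacle: with just two branches, the sender's optimum may require the mediators to garble. The revelation principle behind their theorem is then lost. They also ask whether the sender's value can be approximated efficiently.

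We answer the first question for trees and the second for two states. The sender is at the root and the receivers are at the leaves. Every agent other than a receiver broadcasts one signal to all her children, and siblings share a source of randomness. A mediator's utility may depend in any continuous way on the state and on the actions taken in her subtree.

The characterization rests on a *threshold* $g_i(\mu)$ for each agent $i$. It is the payoff she can secure when she hears a signal with belief distribution $\mu$ and her descendants respond with the equilibrium that is worst for her. Thresholds are monotone in information, so telling an agent less only makes her easier to satisfy. This gives a revelation principle suited to trees. The sender broadcasts a recommended action for every receiver, and each mediator deletes the recommendations addressed outside her subtree. The sender's value is her maximal payoff over the recommendation rules that meet all the thresholds (Theorem 3.2).

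The theorem also improves on what is known for lines. It treats finite action sets exactly, and it uses no refinement of subgame perfection. Some change to the refinement of ABS is unavoidable. Example 3.1 satisfies their assumptions with two mediators, yet their maximum is not attained and no refined equilibrium exists. Their results for one mediator and for $\varepsilon$-equilibria with $\varepsilon>0$ are not affected by the example, and we extend the latter formula to trees as well (Proposition 3.4).

More can be said for two states and utilities that are additive across receivers. Each agent can broadcast the Blackwell supremum of the information that the receivers below her are meant to use. With finite action sets, the number of signals is then linear in the total number of actions (Theorem 4.1). If, in addition, the number of receivers is fixed, there is an approximation scheme that allows slack $\varepsilon$ in the incentives and runs in time polynomial in the numbers of mediators and actions (Theorem 4.3). Its dependence on $\varepsilon$ is essentially optimal under the Exponential Time Hypothesis (Theorem 4.4).

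### 1.1 Related work

**Mediated persuasion.** The closest papers are ABS [2] and the independent work of Mahzoon [19]. Both study lines, break ties in favor of revelation, and obtain recursive descriptions of the ungarbled belief distributions. Mahzoon also writes the constraints in terms of value functions of the incoming information, as we do. The one-mediator problem is closely related to the attention model of Lipnowski, Mathevet and Wei [18].

**Sequential games.** Supporting a path by the worst continuation equilibrium is a classical idea (Harris [12]; Abreu [1]), and our existence argument follows the closed-graph method of [12]. Harris, Reny and Robson [13] use public randomization to secure existence. Li and Norman [17] and Wu [22] give recursive characterizations for senders who successively add information. What is specific to our setting is the combination of these methods with monotonicity in the Blackwell order on a tree.

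**Information hierarchies.** Brooks, Frankel and Kamenica [8], Babichenko et al. [4] and Zabarnyi [23] study receivers whose information is ordered by a graph. In those papers no intermediary garbles strategically. Nested vectors of recommendations appear in Mathevet and Taneva [20], whose intermediaries do not commit. The Blackwell order is known to be a lattice for two states and not for more; see Bertschinger and Rauh [5].

**Algorithms.** Castiglioni, Celli and Gatti [9] obtain essentially tight bounds for unmediated public persuasion when both optimality and incentives are relaxed. Our discretization uses the standard approximation of convex functions (Bronshtein [7]) and Le Cam's minimax argument for comparing experiments [16]. The main difficulty is to keep the discretization error from accumulating along the sequence of mediators.

## 2 Model

The agents are the nodes of a finite rooted tree. The root is the sender $S$, the leaves are the receivers, and the other nodes are the mediators. We write $j^-$ for the parent of $j$ and $L_i$ for the set of receivers in the subtree rooted at $i$. Receiver $l$ chooses an action from $A_l$, and $A^i=\prod_{l\in L_i}A_l$.

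The state $\omega$ is drawn from a finite set $\Omega$ according to a common prior $p$ with full support. Agent $i$ has a utility function $u_i\colon\Omega\times A^i\to\mathbb R$. We call utilities *additive* if $u_i=\sum_{l\in L_i}u_{i,l}(\omega,a_l)$ for every $i$. On a line this is automatic.

The sender hears $\omega$. A *policy* of an agent $i$ other than a receiver is a Markov kernel from what she hears to a signal $s_i$. Signals lie in standard Borel spaces, so they may be encoded in $[0,1]$. All children of $i$ hear the same pair $(s_i,\xi_i)$, where $\xi_i$ is a fresh uniform draw from $[0,1]$. The draw lets siblings coordinate and is not needed when utilities are additive (see the remark after Lemma B.3). A receiver's policy is a Markov kernel from what she hears to her action set.

Policies are chosen from the root downward, before the state is drawn. A *history* for an agent is the list of her ancestors' policies, and a strategy assigns a policy to each history. A strategy profile is a *subgame perfect $\varepsilon$-equilibrium* if, at every history, no agent can raise her expected utility by more than $\varepsilon$, given the strategies of her descendants. We say $\varepsilon$-equilibrium for short, and equilibrium when $\varepsilon=0$. The policies actually chosen form the *path*. Let $V^\varepsilon$ be the supremum of the sender's payoffs over $\varepsilon$-equilibria. The sender's *value* is $V=V^0$.

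### 2.1 Technical assumptions and notation

The following assumption is in force unless we say otherwise.

**Assumption 2.1.** The action sets are compact metric spaces. The utilities of the mediators and the receivers are continuous. The sender's utility is bounded and upper semicontinuous.

Every game with finite action sets qualifies. So does the model of ABS, whose primitives are indirect utilities $v_i$ on $\Delta(\Omega)$, continuous for the mediators and bounded upper semicontinuous for the sender. To embed it, take $A=\Delta(\Omega)$, $u_R(\omega,a)=-\|a-\delta_\omega\|^2$, and $u_i(\omega,a)=v_i(a)$ for the other agents. The receiver then reports her belief.

The *belief distribution* of a signal is the law of the posterior that it induces. Let $X$ be the set of distributions on $\Delta(\Omega)$ with mean $p$. We write $\nu\preceq\mu$ if $\nu$ is a mean-preserving contraction of $\mu$.

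A *plan* for agent $i$ is a distribution $P$ on $\Omega\times A^i$ whose marginal on $\Omega$ is $p$. If $j$ is in the subtree of $i$, then $P^j$ is the marginal on $\Omega\times A^j$ and $w_j(P)=\mathbb E_P[u_j]$. Finally, $b(P)\in X$ is the belief distribution of the action profile, regarded as a signal. By Blackwell's theorem, $P$ can be generated from a signal with belief distribution $\mu$ exactly when $b(P)\preceq\mu$ (Appendix A).

## 3 Arbitrary Trees

We begin by explaining why the refinement must be dropped. ABS require a mediator to pass on her signal unchanged whenever doing so is a best reply. For a line with prior $p$, they put $\mathcal M_{n+1}=X$ and
$$\mathcal M_i=\big\{\mu\in\mathcal M_{i+1}:\ \mathbb E_\mu[v_i]\ge\mathbb E_\nu[v_i]\text{ for all }\nu\in\mathcal M_{i+1}\text{ with }\nu\preceq\mu\big\}.\tag{1}$$
Their Theorem 4.2 states that the sender's best refined equilibrium yields $\max_{\mu\in\mathcal M_1}\mathbb E_\mu[v_S]$. The proof uses the closedness of the sets $\mathcal M_i$, which can fail.

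**Example 3.1 (A refined equilibrium need not exist).** Take a line with two mediators, two states and $p=\frac12$, and identify beliefs with $[0,1]$. The indirect utilities are as follows:

- $v_2$ is piecewise linear with values $0,-1,0,0,1$ at $0,\frac14,\frac12,\frac34,1$;
- $v_1$ is continuous, positive on $J=(\frac12,\frac34)$, and zero elsewhere;
- $v_S(q)=(2q-1)^2$.

For $0\le x\le\frac1{100}$, let $\mu_x\in X$ be supported on $\{x,1\}$. Let $\nu^*\in X$ be supported on $\{0,\frac58\}$. For each of these distributions, the chord of $v_2$ between the two atoms lies weakly above the graph, so all of them belong to $\mathcal M_2$. Since $\nu^*\preceq\mu_0$ and $M_1$ strictly prefers $\nu^*$, we have $\mu_0\notin\mathcal M_1$.

Now let $x>0$ and $\nu\preceq\mu_x$. If $\nu$ charges $J$, it also charges $[x,\frac12)$, where $v_2<0$. Pooling suitable portions of these two parts into the belief $\frac12$ strictly benefits $M_2$. Hence every $\nu\in\mathcal M_2$ with $\nu\preceq\mu_x$ gives $M_1$ zero, and $\mu_x\in\mathcal M_1$. The sender's payoff from $\mu_x$ tends to $1$ as $x\to0$, and only $\mu_0$ yields $1$. Thus $\mathcal M_1$ is not closed and the maximum is not attained.

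Suppose there were a refined equilibrium. After every history its outcome lies in $\mathcal M_2$, and $M_2$ passes on every element of $\mathcal M_2$. If the sender chooses $\mu_x$ with $x>0$, then $M_1$ gets zero whatever she does, so both mediators pass the signal on. The sender's equilibrium payoff must therefore be $1$, and the outcome must be $\mu_0$. But then $M_1$ gains by deviating to $\nu^*$, a contradiction.

### 3.1 Characterization of the value

We define thresholds $g_i\colon X\to\mathbb R$ and sets $\mathcal S_i$ of *stable* plans, starting from the leaves. For a receiver $l$, every plan is stable and
$$g_l(\mu)=\int\max_{a\in A_l}\sum_\omega q_\omega u_l(\omega,a)\,\mathrm d\mu(q).$$
For any other agent $i$, let $P$ range over the plans for $i$ and put
$$\mathcal C_i(\nu)=\big\{P:\ b(P)\preceq\nu,\ \text{ and }P^j\in\mathcal S_j,\ w_j(P)\ge g_j(\nu)\text{ for each child }j\text{ of }i\big\},\tag{2}$$
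$$\mathcal S_i=\big\{P:\ P\in\mathcal C_i(b(P))\big\},\tag{3}$$
$$g_i(\mu)=\sup_{\nu\preceq\mu}\ \inf_{P\in\mathcal C_i(\nu)}w_i(P).\tag{4}$$
We will see that $\mathcal C_i(\nu)$ is the set of equilibrium outcomes after $i$ broadcasts a signal with belief distribution $\nu$. Unrolling the recursion shows that
$$P\in\mathcal S_i\iff w_j(P)\ge g_j\big(b(P^{j^-})\big)\ \text{ for every proper descendant }j\text{ of }i.\tag{5}$$

**Theorem 3.2.** *Under Assumption 2.1, on every tree, the set $\mathcal S_S$ is non-empty and compact, and*
$$V=\max_{P\in\mathcal S_S}w_S(P).$$
*The value is attained in an equilibrium with the following path. The sender broadcasts an action profile, each mediator $i$ broadcasts its coordinates in $L_i$, and each receiver plays her own coordinate.*

Appendix B proves a version of the theorem for $\varepsilon$-equilibria. It first shows that a profile of policies is an equilibrium path exactly when every agent receives at least her threshold, evaluated at the information she hears. The actions eventually taken below $i$ are a garbling of $i$'s broadcast. If $i$ broadcasts those actions instead, the outcome is unchanged and her children's thresholds can only fall.

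The mediators still garble on this path, as the tree example of ABS shows they must. Their garbling is always a projection, however, so the sender only has to optimize over a single joint distribution.

On a line with indirect utilities, stable plans can be identified with belief distributions, and Theorem 3.2 becomes a constrained concavification of $v_S$. With one mediator, $\mathcal S_S$ is the set $\mathcal M_1$ of ABS. In Example 3.1, we have $g_{M_1}(\mu_x)=0$ for $x>0$, so these $\mu_x$ are stable. By compactness $\mu_0$ is stable too, and $V=1$. The deviation to $\nu^*$ is deterred because $M_2$ is indifferent between passing it on and revealing nothing.

For finite action sets, the whole recursion is finite-dimensional (Appendix C).

**Corollary 3.3.** *Suppose the action sets are finite. There is an optimal equilibrium in which each agent $i$ uses at most $|A^i|$ signals on the path. For a mediator $i$, the supremum in (4) may be restricted to distributions with at most $|A^i|$ atoms. If the prior and the utilities are rational, then $V$ is an algebraic number and can be computed exactly.*

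### 3.2 Favorable tie-breaking

Replacing the infimum in (4) by a supremum turns our recursion on a line into (1). This variant describes ties that are resolved in favor of the agent who has just moved, and it also has a meaning on trees.

Let each agent other than a receiver announce, along with her policy, a recommended move for each of her descendants. A *move* is a policy together with such a recommendation. Starting from the leaves, call an equilibrium of $i$'s subgame *compliant* if two conditions hold after every move of $i$. First, it induces compliant equilibria in the children's subgames. Second, these follow $i$'s recommendation whenever some compliant equilibria of those subgames do.

**Proposition 3.4.** *Let $\varepsilon>0$. Suppose the receivers satisfy Assumption 2.1 and choose exact best replies, while the other agents have bounded measurable utilities and choose $\varepsilon$-best replies. Define $\mathcal C_i^+,\mathcal S_i^+,g_i^+$ by (2)–(4), with the infimum replaced by a supremum and with $g_j^+(\nu)-\varepsilon$ as the bound in (2) when $j$ is a mediator. Then compliant equilibria exist, and the supremum of the sender's payoffs over them is $\sup_{P\in\mathcal S_S^+}w_S(P)$.*

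The proof is in Appendix C. On a line with indirect utilities, this is the formula of [2, Theorem D.1].

## 4 Two States

In this section $\Omega=\{0,1\}$, beliefs are identified with $[0,1]$, and utilities are additive. Put
$$I_\mu(t)=\int(t-q)^+\,\mathrm d\mu(q),\qquad t\in[0,1].$$
It is well known that $\mu\mapsto I_\mu$ is a bijection from $X$ onto the convex functions lying between $(t-p)^+$ and $(1-p)t$, and that $\nu\preceq\mu$ if and only if $I_\nu\le I_\mu$; see [11]. Any $\mu,\nu\in X$ therefore have a least upper bound $\mu\vee\nu$, given by $\max\{I_\mu,I_\nu\}$.

### 4.1 What the agents need to broadcast

The lattice structure lets us dispense with the joint distribution of actions.

**Theorem 4.1.** *For two states and additive utilities, $V$ is the maximum of $\sum_l\mathbb E_{P^l}[u_{S,l}]$ over the families $(P^l)$ of single-receiver plans such that*
$$\sum_{l\in L_j}\mathbb E_{P^l}[u_{j,l}]\ \ge\ g_j\Big(\bigvee_{l\in L_{j^-}}b(P^l)\Big)\qquad\text{for every }j\ne S.\tag{6}$$
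*There is an optimal equilibrium in which each agent $i$ other than a receiver broadcasts a signal with belief distribution $\bigvee_{l\in L_i}b(P^l)$. If the action sets are finite, she needs at most $1+\sum_{l\in L_i}(|A_l|-1)$ signals.*

The proof is in Appendix D. For $k$ receivers with binary actions, the theorem lowers the bound of Corollary 3.3 from $2^k$ signals to $k+1$.

**Example 4.2.** In the tree example of [2, Appendix F], the sender wants the two receivers to have belief distributions $\frac13\delta_0+\frac23\delta_{3/4}$ and $\frac23\delta_{1/4}+\frac13\delta_1$. The maximum of the corresponding functions $I$ is $\max\{\frac t3,\frac23(t-\frac14)\}$. It represents the uniform distribution on $\{0,\frac12,1\}$. The three-signal policy found by ABS is thus the least upper bound of the two targets.

### 4.2 Approximating the value

The input consists of the tree, a rational prior, finite action sets, and rational tables $u_{i,l}$ with values in $[0,1]$.

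**Theorem 4.3.** *Fix $k$. Given a two-state problem with finite action sets, additive utilities and at most $k$ receivers, and given $\varepsilon\in(0,\frac12)$, one can compute the path of an $\varepsilon$-equilibrium whose payoff $W$ to the sender satisfies*
$$V-\varepsilon\le W\le V^\varepsilon.\tag{7}$$
*The running time is $\mathrm{poly}(\text{input})\cdot\exp\big(O_k(\varepsilon^{-1/2}\log(1/\varepsilon))\big)$.*

The number of mediators enters only through the polynomial factor. Both bounds in (7) tend to $V$ as $\varepsilon\to0$ (Theorem B.1), although we claim no rate for $V^\varepsilon$.

**Theorem 4.4.** *Assume the Exponential Time Hypothesis and let $\alpha<\frac12$. No algorithm computes a number $W$ satisfying (7) in time $\mathrm{poly}(\text{input})\cdot\exp(O(\varepsilon^{-\alpha}))$. This holds already for two-state problems on a line, with the numbers of mediators and actions as part of the input.*

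These theorems are proved in Appendices E and F. The exponent $\frac12$ has the same source in both. A convex function is described up to error $\varepsilon$ by about $\varepsilon^{-1/2}$ tangents, and at that accuracy it can encode about $\varepsilon^{-1/2}$ binary choices.

Several questions remain open. We do not know whether an approximation scheme that is polynomial in the number of mediators exists for three or more states. Our revelation principle also does not cover mediators who care about actions in other branches, or networks in which an agent has several parents.

## Appendix A. The Blackwell Order

We use Blackwell's theorem [6] in the following form. Let two signals have belief distributions $\mu$ and $\nu$. The joint law of the state and the second signal can be generated by applying a Markov kernel to the first signal if and only if $\nu\preceq\mu$. Every element of $X$ is the belief distribution of some signal [3].

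All spaces of distributions carry the weak topology. The set $X$ and the sets of plans are compact and metrizable.

**Lemma A.1.**

*(a) The set of pairs $(P,\mu)$ with $b(P)\preceq\mu$ is compact.*

*(b) If $\mu_n\to\mu$ and $\nu\preceq\mu$, then there are $\nu_n\preceq\mu_n$ with $\nu_n\to\nu$.*

*Proof.* (a) By Blackwell's theorem, $b(P)\preceq\mu$ if and only if there is a joint law of $(\omega,q,a)$ with $(\omega,a)\sim P$, $q\sim\mu$ and $\mathbb P(\omega=\cdot\mid q,a)=q$. The last condition says that
$$\mathbb E\big[f(q,a)(\mathbf 1_{\{\omega=\omega'\}}-q_{\omega'})\big]=0$$
for every continuous $f$ and every state $\omega'$. Such joint laws form a compact set, and taking marginals is continuous.

(b) Take $q\sim\mu$ and $z\sim\nu$ with $\mathbb E[q\mid z]=z$. Extend the probability space to carry $q_n\sim\mu_n$ with $\mathbb E\|q_n-q\|\to0$. Let $\nu_n$ be the law of $z_n=\mathbb E[q_n\mid z]$. Jensen's inequality gives $\nu_n\preceq\mu_n$ and $\mathbb E\|z_n-z\|\le\mathbb E\|q_n-q\|\to0$. ∎

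## Appendix B. Proof of Theorem 3.2

For $\varepsilon\in[0,1]$, define $\mathcal C_i^\varepsilon,\mathcal S_i^\varepsilon,g_i^\varepsilon$ by (2)–(4), with the inequality in (2) replaced by $w_j(P)\ge g_j^\varepsilon(\nu)-\varepsilon$. The definitions for receivers do not change, and (5) holds with the same slack.

**Theorem B.1 (Generalized version of Theorem 3.2).** *For every $\varepsilon\in[0,1]$, the set $\mathcal S_S^\varepsilon$ is non-empty and compact, and $V^\varepsilon=\max_{P\in\mathcal S_S^\varepsilon}w_S(P)$. This payoff is attained in an $\varepsilon$-equilibrium with a path of the form described in Theorem 3.2. Moreover, $V^\varepsilon\to V$ as $\varepsilon\to0$.*

Every threshold is monotone with respect to $\preceq$. For a receiver this holds because the integrand is convex, and for the other agents it follows from (4). Since $P\in\mathcal C_i^\varepsilon(\nu)$ implies $b(P)\preceq\nu$, monotonicity gives
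$$\mathcal S_i^\varepsilon=\bigcup_{\nu\in X}\mathcal C_i^\varepsilon(\nu).\tag{8}$$

The first lemma establishes the regularity of these objects, and the second connects them to the game.

**Lemma B.2.**

*(a) For every $i$, the set $\{(\varepsilon,P):P\in\mathcal S_i^\varepsilon\}$ is compact.*

*(b) If $i$ is not a receiver, every $\mathcal C_i^\varepsilon(\nu)$ is non-empty, and $\{(\varepsilon,\nu,P):P\in\mathcal C_i^\varepsilon(\nu)\}$ is compact.*

*(c) If $i\ne S$, then $g_i^\varepsilon(\mu)$ is lower semicontinuous in $(\varepsilon,\mu)$. For every $\mu$ there is $P\in\mathcal S_i^\varepsilon$ with $b(P)\preceq\mu$ and $w_i(P)\ge g_i^\varepsilon(\mu)$.*

*Proof.* We argue by induction from the leaves. For a receiver, (a) is trivial and $g_l$ is continuous. A measurable selection of best replies gives the plan in (c).

Let $i$ be another agent. The compactness in (b) follows from Lemma A.1(a), the continuity of the children's payoffs, and (a) and (c) for the children. Then (a) follows from (8). To see that $\mathcal C_i^\varepsilon(\nu)$ is non-empty, take for each child the plan provided by (c) at $\nu$. Generate all these plans from one signal with belief distribution $\nu$, independently given that signal. The resulting joint law lies in $\mathcal C_i^\varepsilon(\nu)$.

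It remains to prove (c) for a mediator $i$. By (b) and the continuity of $w_i$, the function
$$h_i^\varepsilon(\nu)=\min_{P\in\mathcal C_i^\varepsilon(\nu)}w_i(P)$$
is well defined and lower semicontinuous in $(\varepsilon,\nu)$. Let $(\varepsilon_n,\mu_n)\to(\varepsilon,\mu)$ and $\nu\preceq\mu$. With $\nu_n$ from Lemma A.1(b),
$$\liminf_n g_i^{\varepsilon_n}(\mu_n)\ge\liminf_n h_i^{\varepsilon_n}(\nu_n)\ge h_i^\varepsilon(\nu).$$
Taking the supremum over $\nu$ proves lower semicontinuity. Finally, the set $\{P\in\mathcal S_i^\varepsilon:b(P)\preceq\mu\}$ is compact and contains $\mathcal C_i^\varepsilon(\nu)$ for every $\nu\preceq\mu$. A maximizer of $w_i$ on this set is the required plan. ∎

**Lemma B.3.** *Fix an agent $i$ and the policies of her ancestors.*

*(a) Suppose $u_i$ is continuous. A profile of policies for the subtree of $i$ is the path of an $\varepsilon$-equilibrium of her subgame if and only if every agent $j$ in the subtree receives at least $g_j^\varepsilon(\mu_j)-\varepsilon$. Here $\mu_j$ is the belief distribution of what $j$ hears under that profile.*

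*(b) Suppose $i$ is not a receiver and has chosen a broadcast with belief distribution $\nu$. The plans for $i$ generated by $\varepsilon$-equilibria of her children's subgames are exactly the elements of $\mathcal C_i^\varepsilon(\nu)$.*

*Proof.* For a receiver, (a) is the definition of an $\varepsilon$-best reply. Let $i$ be another agent, and assume the lemma for her children.

We first prove (b). Let $P$ be generated by $\varepsilon$-equilibria of the children's subgames. The actions are a garbling of $i$'s broadcast, so $b(P)\preceq\nu$. For each child $j$, part (a) gives $w_j(P)\ge g_j^\varepsilon(\nu)-\varepsilon$. We also have $P^j\in\mathcal S_j^\varepsilon$: this is trivial for a receiver and follows from (b) and (8) for a mediator. Hence $P\in\mathcal C_i^\varepsilon(\nu)$.

Conversely, let $P\in\mathcal C_i^\varepsilon(\nu)$. By Blackwell's theorem, some kernel from $s_i$ to $A^i$ generates $P$. Represent it as a measurable function $a=\varphi(s_i,\xi_i)$. Every child of $i$ can compute $a$. Let each mediator $j$ below $i$ broadcast the coordinates of $a$ in $L_j$, and let each receiver play her coordinate. This profile generates $P$.

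Under this profile, a child of $i$ hears a signal with belief distribution $\nu$, and any deeper agent $j$ hears one with belief distribution $b(P^{j^-})$. By (2) and (5), all of them satisfy the inequalities in (a). By induction, the profile is the path of $\varepsilon$-equilibria of the children's subgames.

We now prove (a) for $i$. In an $\varepsilon$-equilibrium, the inequalities for her proper descendants hold by induction. She can deviate to any $\nu\preceq\mu_i$, and by (b) she then receives at least the minimum of $w_i$ over $\mathcal C_i^\varepsilon(\nu)$. Her equilibrium payoff is therefore at least $g_i^\varepsilon(\mu_i)-\varepsilon$.

Conversely, suppose a profile satisfies all the inequalities. After $i$'s prescribed policy, use $\varepsilon$-equilibria of the children's subgames with the prescribed paths; these exist by induction. After any other policy, with belief distribution $\nu\preceq\mu_i$, use $\varepsilon$-equilibria that generate a minimizer of $w_i$ over $\mathcal C_i^\varepsilon(\nu)$. These exist by (b) and Lemma B.2. No deviation then gives $i$ more than $g_i^\varepsilon(\mu_i)$. ∎

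*Remark.* The draw $\xi_i$ is used only to correlate the children in the proof of (b). Without it, each child $j$ can still generate $P^j$ on her own, and with additive utilities all payoffs remain the same.

*Proof of Theorem B.1.* By Lemma B.2 and (8), $\mathcal S_S^\varepsilon$ is non-empty and compact. The upper semicontinuous function $w_S$ attains its maximum on this set at some $P^*$. By Lemma B.3(b), continuation $\varepsilon$-equilibria exist after every policy of the sender, and their outcomes lie in $\mathcal S_S^\varepsilon$. Thus no policy of the sender followed by such a continuation gives her more than $w_S(P^*)$.

Let the sender broadcast a profile $a$ with $(\omega,a)\sim P^*$. Since $P^*\in\mathcal C_S^\varepsilon(b(P^*))$, the construction in Lemma B.3(b) with $\varphi(s,\xi)=s$ gives a continuation with the stated path. After any other policy, use any continuation $\varepsilon$-equilibrium. The sender has no profitable deviation, so $V^\varepsilon=w_S(P^*)$.

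Finally, $V^\varepsilon\ge V$ because every equilibrium is an $\varepsilon$-equilibrium. As $\varepsilon\to0$, the limit points of maximizers lie in $\mathcal S_S^0$ by Lemma B.2(a). Upper semicontinuity gives $\limsup V^\varepsilon\le V$. ∎

## Appendix C. Proofs of Corollary 3.3 and Proposition 3.4

*Proof of Corollary 3.3.* The bound on signals is read off the path in Theorem 3.2.

Write $h_i(\nu)=\min_{\mathcal C_i(\nu)}w_i$ for a mediator and $h_l=g_l$ for a receiver. We show by induction that $g_i(\mu)$ is the supremum of $h_i(\nu)$ over those $\nu\preceq\mu$ that have at most $|A^i|$ atoms. For a receiver, pool the signals that lead to the same best reply.

For a mediator $i$, fix $\nu\preceq\mu$ and an integer $t\ge1$. By induction, each child $j$ has some $\nu_j\preceq\nu$ with at most $|A^j|$ atoms and
$$g_j(\nu_j)\ge h_j(\nu_j)\ge g_j(\nu)-1/t.$$
Generate the corresponding signals from one signal with belief distribution $\nu$. Together they form a signal with at most $|A^i|$ values, whose belief distribution $\nu^t$ satisfies $\nu_j\preceq\nu^t\preceq\nu$.

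Let $P_t\in\mathcal C_i(\nu^t)$ attain $h_i(\nu^t)$. Then $b(P_t)\preceq\nu$, and for each child we have $P_t^j\in\mathcal S_j$ and $w_j(P_t)\ge g_j(\nu)-1/t$. Every limit point of $(P_t)$ therefore lies in $\mathcal C_i(\nu)$. Hence $\liminf_t h_i(\nu^t)\ge h_i(\nu)$, which completes the induction.

A signal with a bounded number of values is described by a matrix of joint probabilities, and $\preceq$ asserts the existence of a stochastic matrix. Consequently (2)–(4) define $V$ by a first-order formula over the reals with rational coefficients. The last assertion follows from Tarski's quantifier elimination. ∎

*Proof of Proposition 3.4.* The functions $g_i^+$ are monotone, so (8) holds for the modified sets. For an agent other than a receiver it gives
$$g_i^+(\mu)=\sup\{w_i(P):P\in\mathcal S_i^+,\ b(P)\preceq\mu\}.$$
The sets $\mathcal C_i^+(\nu)$ are non-empty by induction. Indeed, a receiver has an exact best reply, a mediator has a plan within $\varepsilon$ of this supremum, and the children's plans combine as in Lemma B.2.

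We claim that Lemma B.3 holds for compliant equilibria with the modified sets and thresholds. Receivers have no slack, and the other utilities need not be continuous. Part (b) concerns only the children's subgames, and its proof is unchanged.

For necessity in (a), agent $i$ can obtain any plan in $\mathcal C_i^+(\nu)$ with $\nu\preceq\mu_i$. She broadcasts $\nu$ and recommends the path of compliant equilibria that generate the plan. Her payoff must therefore be at least $g_i^+(\mu_i)-\varepsilon$.

For sufficiency, induction provides compliant equilibria of the children's subgames whose paths use the prescribed policies. Let $i$ recommend those paths. After any other move, use compliant continuations, chosen to follow the recommendation if possible. By (b), no deviation yields more than $g_i^+(\mu_i)$. This proves the claim.

It follows that every compliant outcome lies in $\mathcal S_S^+$. Conversely, any $P\in\mathcal S_S^+$ within $\varepsilon$ of the sender's supremum is a compliant outcome, with the policies described in Theorem 3.2. ∎

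## Appendix D. Proof of Theorem 4.1

Let $P\in\mathcal S_S$. For $l\in L_i$ we have $b(P^l)\preceq b(P^i)$, so $\bigvee_{l\in L_i}b(P^l)\preceq b(P^i)$. By (5) and monotonicity, the marginals of $P$ satisfy (6). Thus some family satisfying (6) gives the sender $V$.

Conversely, let $(P^l)$ satisfy (6), and put $\nu_i=\bigvee_{l\in L_i}b(P^l)$. These distributions decrease along the tree. By Blackwell's theorem, there is a profile of policies under which each agent $i$ other than a receiver broadcasts $\nu_i$ and each receiver $l$ generates $P^l$. By (6) and Lemma B.3(a), this profile is an equilibrium path in the subgames of the sender's children. By Lemma B.3(b) and (8), its outcome lies in $\mathcal S_S$, so the sender gets at most $V$. If she gets $V$, the profile extends to an equilibrium as in the proof of Theorem B.1.

For finite action sets, $b(P^l)$ has at most $|A_l|$ atoms. Hence $I_{b(P^l)}$ is the maximum of $0$, $t-p$, and at most $|A_l|-1$ other affine functions. It follows that $I_{\nu_i}$ has at most $\sum_{l\in L_i}(|A_l|-1)$ distinct slopes in $(0,1)$. The slopes are the values of the distribution function of $\nu_i$, which gives the bound on its number of atoms. ∎

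## Appendix E. Proof of Theorem 4.3

Put $m=\lceil\sqrt{24k/\varepsilon}\,\rceil$, $\delta=m^{-2}$ and $\theta=6k\delta$, so that $4\theta\le\varepsilon$. Let $\mathcal N$ consist of those $y\in X$ for which $I_y$ is the maximum of $0$, $t-p$, and at most $2m+1$ affine functions with slopes and intercepts in $\delta\mathbb Z\cap[-1,1]$. This set contains the point mass at $p$ and has $\exp(O(m\log m))$ elements, each with $O(m)$ atoms.

**Lemma E.1.** *For every $\mu\in X$ there is $y\in\mathcal N$ with $y\preceq\mu$ and the following property. For every single-receiver plan $P$ with $b(P)\preceq\mu$, there is a plan $Q$ with $b(Q)\preceq y$ such that $|\mathbb E_P[u]-\mathbb E_Q[u]|\le6\delta$ for all $u\colon\Omega\times A_l\to[0,1]$.*

*Proof.* The right derivative of $I_\mu$ is the distribution function $F$ of $\mu$. Split $[0,1)$ into at most $2m+1$ intervals, closed on the left, on each of which both $t$ and $F(t)$ vary by at most $1/m$. The right tangent at the left endpoint of an interval lies below $I_\mu$ everywhere and within $\delta$ of it on that interval. Rounding its slope and intercept down to multiples of $\delta$ lowers it by at most $2\delta$. The maximum of these lines, $0$ and $t-p$ defines $y\in\mathcal N$ with $0\le I_\mu-I_y\le3\delta$.

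Given $u$, let $U(q)$ be the largest expected value of $u$ at belief $q$. This function is convex and piecewise linear with slopes in $[-1,1]$. It is therefore an affine function plus $\sum_rc_r(t_r-q)^+$, where $c_r\ge0$ and $\sum_rc_r\le2$. Hence
$$\mathbb E_P[u]-\max_{b(Q)\preceq y}\mathbb E_Q[u]\le\int U\,\mathrm d\mu-\int U\,\mathrm dy\le6\delta.$$
The plans $Q$ with $b(Q)\preceq y$ form a polytope. By the minimax theorem, one such $Q$ satisfies $\mathbb E_P[u]-\mathbb E_Q[u]\le6\delta$ for all $u$. Applying this to $1-u$ gives the reverse bound. ∎

**Approximate thresholds.** Let $\mathcal N_i=\{\bigvee_{l\in L_i}y_l:y_l\in\mathcal N\}$, and let $\lceil\cdot\rceil_\theta$ denote rounding up to a multiple of $\theta$. For a receiver and any $\mu\in X$, put
$$\hat g_l(\mu)=\max\{\lceil g_l(\nu)\rceil_\theta:\ \nu\in\mathcal N_l,\ \nu\preceq\mu\}.$$

For another agent $i$, a *scheme* is a family $(y_l,Q^l)_{l\in L_i}$, where $y_l\in\mathcal N$ and $Q^l$ is a plan for $l$ with $b(Q^l)\preceq y_l$. By additivity, a scheme determines the payoff $w_j$ of every $j$ in the subtree of $i$. Write $y_j=\bigvee_{l\in L_j}y_l$. For $\nu\in X$, let $\hat{\mathcal C}_i(\nu)$ consist of the schemes such that

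- $y_i\preceq\nu$;
- $w_j\ge\hat g_j(\nu)-3\theta$ for each child $j$ of $i$;
- $w_j\ge\hat g_j(y_{j^-})-3\theta$ for each deeper descendant $j$.

Define
$$\hat g_i(\mu)=\max\Big\{\Big\lceil\min_{\hat{\mathcal C}_i(\nu)}w_i\Big\rceil_\theta:\ \nu\in\mathcal N_i,\ \nu\preceq\mu\Big\}.$$
All the functions $\hat g_i$ are monotone. The next lemma shows that they are well defined and that their error does not depend on the depth of the tree.

**Lemma E.2.** *For every agent $i$ we have $g_i^\varepsilon-\theta\le\hat g_i\le g_i^0+2\theta$. If $i$ is not a receiver, then the following also hold for all $\nu\in X$.*

*(a) For every $P\in\mathcal C_i^0(\nu)$, some scheme in $\hat{\mathcal C}_i(\nu)$ has all payoffs within $\theta$ of those of $P$.*

*(b) After $i$ broadcasts $\nu$, the plans $Q^l$ of any scheme in $\hat{\mathcal C}_i(\nu)$ are generated by $\varepsilon$-equilibria of her children's subgames. On the path, each mediator $j$ below $i$ broadcasts $y_j$.*

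*Proof.* For a receiver, the inequalities follow from monotonicity and from Lemma E.1 applied to an optimal plan. Let $i$ be another agent, and assume the inequalities for her proper descendants.

For (a), apply Lemma E.1 to each $P^l$ with $\mu=b(P^l)$. This gives a scheme whose payoffs differ from those of $P$ by at most $6k\delta=\theta$. It satisfies $y_j\preceq b(P^j)$ for every $j$ in the subtree, and in particular $y_i\preceq\nu$. The remaining constraints follow from (2), (5), monotonicity, and $g_j^0-\theta\ge\hat g_j-3\theta$. Thus $\hat{\mathcal C}_i(\nu)$ is non-empty. Taking $P$ to minimize $w_i$ gives $\hat g_i\le g_i^0+2\theta$.

For (b), the policies exist by Blackwell's theorem. Each proper descendant $j$ receives at least
$$\hat g_j(\mu_j)-3\theta\ge g_j^\varepsilon(\mu_j)-4\theta\ge g_j^\varepsilon(\mu_j)-\varepsilon,$$
where $\mu_j$ is the belief distribution of what she hears. Lemma B.3(a) applies.

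It remains to bound $g_i^\varepsilon$. Fix $\nu\preceq\mu$, not necessarily in $\mathcal N_i$. By the definition of $\hat g_j$, each child $j$ has some $\nu_j\in\mathcal N_j$ with $\nu_j\preceq\nu$ and $\hat g_j(\nu_j)=\hat g_j(\nu)$. Put $\nu'=\bigvee_j\nu_j$. Then $\nu'\in\mathcal N_i$ and $\nu_j\preceq\nu'\preceq\nu$, so $\hat g_j(\nu')=\hat g_j(\nu)$ for every child. Hence $\hat{\mathcal C}_i(\nu')\subseteq\hat{\mathcal C}_i(\nu)$. Using (b) and Lemma B.3(b), we get
$$\min_{\mathcal C_i^\varepsilon(\nu)}w_i\le\min_{\hat{\mathcal C}_i(\nu)}w_i\le\min_{\hat{\mathcal C}_i(\nu')}w_i\le\hat g_i(\mu).$$
Taking the supremum over $\nu$ gives $g_i^\varepsilon\le\hat g_i$. ∎

*Proof of Theorem 4.3.* The algorithm maximizes $w_S$ over all $\nu\in\mathcal N_S$ and all schemes in $\hat{\mathcal C}_S(\nu)$. Let $W$ be the maximum. The output is the path on which the sender broadcasts the maximizing $\nu$ and the other agents act as in Lemma E.2(b).

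By definition, $W\ge\hat g_S(\mu)-\theta\ge g_S^\varepsilon(\mu)-\varepsilon$ for every $\mu$. By Lemma B.3(a), the output is the path of an $\varepsilon$-equilibrium, so $W\le V^\varepsilon$.

For the other bound, take an optimal $P^*\in\mathcal S_S^0$. Lemma E.2(a) gives a scheme in $\hat{\mathcal C}_S(b(P^*))$ worth at least $V-\theta$. By monotonicity, this scheme also belongs to $\hat{\mathcal C}_S(y_S)$, and $y_S\in\mathcal N_S$. Hence $W\ge V-\varepsilon$.

The computation proceeds from the leaves and stores one rounded value for each $i$ and each $\nu\in\mathcal N_i$. The function $\hat g_i$ is evaluated by scanning this table. Once $\nu$ and $(y_l)$ are fixed, optimizing over $\hat{\mathcal C}_i(\nu)$ is a linear program whose variables are the kernels from the atoms of $y_l$ to $A_l$. There are at most $|\mathcal N|^{2k}$ such programs per agent. Rounding keeps the bit length of the thresholds independent of the depth. The garblings on the final path are also found by linear programming. The stated running time follows. ∎

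## Appendix F. Proof of Theorem 4.4

We use two known results. First, the Exponential Time Hypothesis implies that 3-SAT with $r$ clauses cannot be decided in time $2^{o(r)}$ [14]. Second, Dinur's quasi-linear PCP [10] and the degree reduction of [21] give rational constants $\gamma\in(0,1)$ and $B\ge1$ and a polynomial-time reduction with the following properties. It maps a 3-CNF formula with $r$ clauses to one with $N\le r\,\mathrm{polylog}(r)$ variables, each occurring in at most $B$ clauses. It preserves satisfiability. If the original formula is unsatisfiable, every assignment violates at least $\gamma N$ clauses of the new one.

**The game.** Given the new formula, put
$$\sigma=\frac1{100N},\qquad\kappa=\frac{\gamma}{200B},\qquad\varepsilon=\kappa\sigma^2.$$
The prior is $\frac12$, and $A=\{0,\sigma,2\sigma,\dots,1\}$. Variable $x\in\{1,\dots,N\}$ has a *center* $c_x=20\sigma x$. Its two *literals* are identified with the actions $c_x-\sigma$ and $c_x+\sigma$. All centers and literals lie in $(0,\frac14)$.

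The line consists of the sender, a sequence of mediators called *checkers*, a mediator $D$, a mediator $M$, and the receiver, in this order. The utilities are as follows.

- The sender gets $\mathbf 1\{a\text{ is a literal}\}$.
- For each clause there is a checker who gets $\mathbf 1\{a\text{ is a literal of that clause}\}-\frac1N\mathbf 1\{a\text{ is a literal}\}$.
- One further checker gets $-\mathbf 1\{a\text{ is a center}\}$.
- Mediator $D$ gets $0$.
- The receiver gets $u_R(\omega,a)=2a\omega-a^2$. At belief $q$ this has expectation $q^2-(q-a)^2$.
- Mediator $M$ gets $u_R(\omega,a)+5\sigma^2\,\mathbf 1\{a\text{ is a center}\}$.

The clause checkers insist that every clause is represented in the outcome. Mediator $M$ objects to outcomes in which many variables appear with both literals.

**Lemma F.1.** *If the formula is satisfiable, then $V\ge\frac12$.*

*Proof.* Let $z_1,\dots,z_N$ be the true literals of a satisfying assignment, and let $\bar z$ be their average. Put $T=\frac1{2(1-\bar z)}\in[\frac12,\frac23]$. Let $\mu^*$ assign mass $T/N$ to each $z_x$ and mass $1-T$ to $1$; its mean is $\frac12$. Let $P^*$ be the plan in which the posterior has law $\mu^*$ and the action equals the posterior. The sender gets $T$. By (5), it suffices to check that $w_j(P^*)\ge g_j(\mu^*)$ for all $j\ne S$. This is clear for the receiver and for $D$.

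For $M$, let $\pi$ be the piecewise linear interpolation of $q^2$ at the knots $0,z_1,\dots,z_N,1$. It is convex, and between consecutive knots $z<z'$ we have $\pi(q)-q^2=(q-z)(z'-q)$. A center $c_x$ is a best reply only if $|q-c_x|\le\sigma/2$. For such $q$, one of the two adjacent knots is $z_x$, at distance at least $\sigma/2$. The other is at distance at least $18\sigma$, so $\pi(q)\ge q^2+9\sigma^2$. Thus $M$'s expected utility is at most $\pi(q)$ at every belief $q$ and under every best reply of the receiver. By convexity,
$$g_M(\mu^*)\le\int\pi\,\mathrm d\mu^*=w_M(P^*).$$

Every checker gets a non-negative payoff from $P^*$, so it remains to show that the checkers' thresholds are at most $0$. Let $P^\circ$ be the plan with $a=\frac12$ in both states. It is the only equilibrium outcome after an uninformative broadcast by $M$, so $P^\circ\in\mathcal S_D$. It gives $0$ to $D$ and to every checker, and $g_D=0$. Induction up the line now shows that $P^\circ\in\mathcal C_K(\nu)$ for every checker $K$ and every $\nu$, and hence that $g_K\le0$. ∎

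**Lemma F.2.** *If every assignment violates at least $\gamma N$ clauses, then $V^\varepsilon\le\frac14$.*

*Proof.* Let $P$ be the outcome of an $\varepsilon$-equilibrium. Write $\lambda_a$ for the probability of action $a$ and $q_a$ for the posterior given $a$. Suppose that the total probability $T$ of literals is at least $\frac14$. We construct a deviation by which $M$ gains more than $\varepsilon$.

*Step 1: many variables appear with both literals.* A checker can deviate to an uninformative signal. At belief $\frac12$, a literal or a center costs the receiver at least $\frac1{16}$ relative to her best reply. She therefore plays these actions with probability at most $16\varepsilon$ after the deviation. Hence every checker's equilibrium payoff is at least $-17\varepsilon$.

It follows that the centers have total probability at most $17\varepsilon$ under $P$. Likewise, the literals of each clause have total probability at least $T/N-17\varepsilon\ge\frac3{16N}$.

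Call a literal $a$ *heavy* if $\lambda_a\ge\lambda:=\frac1{16N}$. Every clause contains a heavy literal. Choose an assignment that makes a heavy literal true for each variable that has one. Every violated clause then contains a variable with two heavy literals. There are therefore at least $\gamma N/B=200\kappa N$ such variables.

*Step 2: most of these literals are close to their posteriors.* The receiver could replace each action $a$ by a best reply to $q_a$, and this gains her at most $\varepsilon$. If $a$ is a literal with $|q_a-a|>3\sigma/4$, moving one grid step toward $q_a$ gains $2\sigma|q_a-a|-\sigma^2>\sigma^2/2$. Such literals have total probability at most $2\kappa$, so at most $32\kappa N$ of them are heavy.

We obtain a set $G$ of at least $168\kappa N$ variables whose two literals are both heavy and both satisfy $|q_a-a|\le3\sigma/4$. Put $\rho=\lambda|G|\ge10\kappa$.

*Step 3: the deviation.* The action is a garbling of what $M$ hears, so she can simulate it. For $x\in G$, the posteriors $q^-$ and $q^+$ of the two literals satisfy $q^-<c_x<q^+$ and lie within $7\sigma/4$ of $c_x$. Let $M$ pool portions of these two literals, of total probability $\lambda$, into a new signal with posterior $c_x$. She does this for every $x\in G$ and otherwise reports the simulated action.

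The receiver's optimal payoff at belief $q$ is at most $q^2$, with equality at a center. Each pooling therefore lowers her optimal expected payoff by at most $\lambda(c_x-q^-)(q^+-c_x)\le4\sigma^2\lambda$. Her $\varepsilon$-best reply after the deviation gives her at least $w_R(P)-4\sigma^2\rho-\varepsilon$.

At posterior $c_x$, every action other than $c_x$ loses at least $\sigma^2$. The receiver thus plays centers with probability at least $\rho-\varepsilon/\sigma^2$. Consequently, $M$ gets at least
$$w_R(P)-4\sigma^2\rho-\varepsilon+5\sigma^2\Big(\rho-\frac{\varepsilon}{\sigma^2}\Big)=w_R(P)+\sigma^2\rho-6\varepsilon\ge w_R(P)+4\varepsilon.$$
Her equilibrium payoff is at most $w_R(P)+5\sigma^2\cdot17\varepsilon\le w_R(P)+\varepsilon$. She gains at least $3\varepsilon$, a contradiction. ∎

*Proof of Theorem 4.4.* All utilities lie in $[-1,2]$. To bring them into $[0,1]$, replace every utility $u$ except the sender's by $(u+1)/3$, and use accuracy $\varepsilon/3$. This does not change $V$, and every $\varepsilon/3$-equilibrium of the rescaled game is an $\varepsilon$-equilibrium of the original one.

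By Lemmas F.1 and F.2, a number $W$ satisfying (7) exceeds $\frac14$ exactly when the formula is satisfiable. The game has size $\mathrm{poly}(N)$, and $\varepsilon=\Theta(N^{-2})$. An algorithm with the stated running time would decide 3-SAT in time $\mathrm{poly}(r)\cdot\exp(O(N^{2\alpha}))=2^{o(r)}$, contrary to the Exponential Time Hypothesis. ∎
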